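# No Choice of Step Sizes Gives the Proximal Gradient Method the Optimal Rate for the Sum of a Convex and a Quadratic Function

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the proximal gradient method for minimizing a convex quadratic plus a convex function. Shen and Wang left open how its step sizes should be chosen. For the quadratic alone, Chebyshev steps reach the optimal error $O(N^{-2})$ in $N$ iterations. We prove that this rate is lost, however the steps are chosen, once a convex term is allowed. For every $N$ we construct one problem, with a nonseparable piecewise linear term and polyhedral constraints, on which every sequence of at most $N$ positive step sizes leaves a normalized error $\Omega(N^{-1.99})$. The bound therefore covers all adaptive, randomized and learned rules with positive steps. It also holds for the projected gradient method on convex quadratic programs. For $\ell_1$-regularized least squares with a prescribed nonzero starting point, we prove the lower bound $\Omega(N^{-4/3})$ for steps that pass the Shen–Wang test, and $\Omega(N^{-3/2})$ for steps that keep the objective below its initial value. The exponents are not claimed to be sharp.

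**Key words:** *convex optimization, forward-backward splitting, self-adaptive step size, lower complexity bound, quadratic programming, iterative shrinkage thresholding*

**Mathematics Subject Classification:** *65K05, 90C20, 90C25, 90C60*

## 1 Introduction

### 1.1 The Model

The problem studied in this paper is

$$\min\{\phi(x)=\theta(x)+q(x)\mid x\in\Omega\},\qquad q(x)=\tfrac12x^THx+c^Tx. \tag{1.1}$$

Here $\theta:\mathbb R^n\to\mathbb R$ is convex, $H$ is symmetric positive semidefinite, and $\Omega$ is closed and convex. The solution set $\Omega^*$ is assumed to be nonempty, and the optimal value is $\phi^*$. We call $\phi(x)-\phi^*$ the *error* of $x$. For a starting point $x^0$ we write $R=\operatorname{dist}(x^0,\Omega^*)$.

### 1.2 Application Background

Two cases of (1.1) are in constant use. One is convex quadratic programming, where $\theta=0$ and $\Omega$ is a polyhedron. The other is the basis pursuit denoising model of Compressive Sensing (CS),

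$$\min_x\{\tau\|x\|_1+\tfrac12\|Ax-b\|^2\}. \tag{1.2}$$

Many solvers for these problems use no momentum. They obtain their speed from step sizes that react to the observed curvature [12, 14], or that are learned from data [1].

### 1.3 Subproblems and Step Sizes

These solvers share the iteration

$$x^{k+1}=\arg\min\Big\{\theta(x)+(x-x^k)^T(Hx^k+c)+\frac{r^k}2\|x-x^k\|^2\ \Big|\ x\in\Omega\Big\}, \tag{1.3}$$

where $r^k>0$. It is the proximal gradient, or forward-backward, method with step size $h_k=1/r^k$. We write $t_k=h_0+\dots+h_{k-1}$.

The self-adaptive projection and contraction (SA-PC) method of Shen and Wang [12] tries a value of Barzilai–Borwein type. It accepts the step when, for a fixed $\delta\in(0,1)$,

$$\|x^k-x^{k+1}\|_H^2\le 2(1-\delta)\,r^k\|x^k-x^{k+1}\|^2. \tag{1.4}$$

Each accepted step decreases both the objective and the distance to every solution. Shen and Wang report large savings over a constant $r^k$, and they leave the better choice of $r^k$ as an open question.

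The natural target is the error $O(\lambda_{\max}(H)R^2/N^2)$ after $N$ iterations, which FISTA [4] attains with momentum. When $\theta=0$ and $\Omega=\mathbb R^n$, iteration (1.3) attains it too, with steps taken from the roots of Chebyshev polynomials as in Young's method [16]. The question is whether some choice of $r^k$ does so for the whole model (1.1).

### 1.4 Earlier Work and Main Results

The silver schedule of Altschuler and Parrilo [2] gives the rate $O(N^{-\log_2(1+\sqrt2)})$, with exponent about $1.2716$. Bok and Altschuler [5] extended it to (1.3). They also observed that two Chebyshev steps can cease to be contractive when a projection is inserted.

For gradient descent with *predetermined* steps, Ma and Chen [10] ruled out the exponent $2$. The later papers [8, 15, 7] improved their bound until it matched the silver rate. Tsai et al. [13] bounded predetermined schedules that must be good at every stopping time. The preprint [19] treats deterministic adaptive rules under a similar requirement.

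These lower bounds do not answer the question above, for two reasons.

- Their hard objectives are not quadratic, and for gradient descent they cannot be.
- Each hard objective is built for one schedule or one rule. This matters, because adaptive and random steps do beat the silver rate [17, 18].

To our knowledge, the best bound that applied to all step size rules for (1.1) was the classical $\Omega(N^{-2})$. Our main result shows that the answer to the question is negative.

**Theorem 1.1.** *There is an absolute constant $c_0>0$ with the following property. For every $N\ge2$ there are a problem* (1.1) *and a point $x^0\in\Omega\setminus\Omega^*$ such that, for every $m\le N$ and all positive $r^0,\dots,r^{m-1}$, iteration* (1.3) *satisfies*

$$\phi(x^m)-\phi^*\ \ge\ c_0R^2N^{-1.99}.$$

*In this problem $H$ is diagonal, $\lambda_{\max}(H)=1$, $\theta$ is piecewise linear, $\Omega$ is a polyhedron, and $n=O(N^2\log N)$. There is also such a problem with $\theta=0$.*

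The problem is fixed before the steps are chosen. A rule may therefore know all the data and the solution, make any number of trial steps free of charge, and increase the objective at will.

The function $\theta$ that we construct is not separable. For the model (1.2) we obtain stronger exponents, but only for safeguarded rules.

**Theorem 1.2.** *Let $\delta\in(0,1)$. There are constants $c_\delta>0$ and $c_1>0$ with the following property. For every $N\ge2$ and each statement below, there are a problem* (1.2) *with $\tau=\lambda_{\max}(A^TA)=1$ and a nonzero point $x^0\notin\Omega^*$ for which the statement holds for all $m\le N$ and all positive $r^0,\dots,r^{m-1}$.*

(a) *If every step satisfies* (1.4)*, then $\phi(x^m)-\phi^*\ge c_\delta R^2N^{-4/3}$.*

(b) *If $\phi(x^k)\le\phi(x^0)$ for all $k\le m$, then $\phi(x^m)-\phi^*\ge c_1R^2N^{-3/2}$.*

Part (a) covers the SA-PC method with any choice of trial values. Part (b) covers nonmonotone line searches such as that of SpaRSA [14].

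Section 2 collects three preliminary lemmas. Section 3 proves Theorem 1.1, and Section 4 proves Theorem 1.2. Section 5 contains concluding remarks.

## 2 Preliminaries

Throughout, $C$ denotes an absolute constant whose value may change. We write $u_+=\max\{u,0\}$ and $u_-=\max\{-u,0\}$. A *block* is a problem (1.1) together with a starting point. A *radius* of a block is any upper bound for its $R$. The first lemma follows directly from (1.3).

**Lemma 2.1.** (i) *For $\sigma>0$, replace $\phi,\Omega,x^0$ by $\sigma^2\phi(\cdot/\sigma),\ \sigma\Omega,\ \sigma x^0$. Then $H$ is unchanged, the iterates and the radius are multiplied by $\sigma$, and the errors are multiplied by $\sigma^2$.*

(ii) *On a direct sum of blocks, iteration* (1.3) *acts on each block separately, with the same step sizes. Errors and squared radii add.*

It therefore suffices to find a small family of blocks such that every step sequence fails on at least one of them.

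The next lemma limits the number of large steps. It is a variant of [13, Lemmas 2.2 and 2.3]. Put $\mu_i=\sin^2(\pi i/(2N))$ for $0\le i\le N$, and note that $\mu_i\ge(i/N)^2$.

**Lemma 2.2.** *Let $m\le N$, $P(\mu)=\prod_{k<m}(1-h_k\mu)$ and $M=\max_{0\le i\le N}|P(\mu_i)|$. Then*

$$t_m\le e^2N^2M,\qquad \sum_{k<m}\min\{h_k,B\}\le 2B\log M+4N\sqrt B\quad\text{for all }B>0.$$

*Proof.* Let $y>0$. The value at $-y$ of the $i$th Lagrange polynomial for the nodes $\mu_0,\dots,\mu_N$ has sign $(-1)^i$. The Chebyshev polynomial $T_N$ satisfies $T_N(1-2\mu_i)=(-1)^i$. Hence

$$\prod_{k<m}(1+h_ky)=P(-y)\le M\,T_N(1+2y)\le Me^{2N\sqrt y}.$$

Taking $y=N^{-2}$ gives the first bound. Taking $y=1/B$ and using $\log(1+v)\ge\frac12\min\{v,1\}$ gives the second. □

A step of size $h$ multiplies an eigenvector of a quadratic, with eigenvalue $\lambda$, by $1-s$, where $s=\lambda h$. Chebyshev steps rely on the exact balance $\int_0^\infty\log|1-s|\,s^{-3/2}ds=0$. This is the scale-free form of the equalization property of the arcsine law (see [3]). We shall upset the balance by replacing $1-s$ with a complex path that avoids the origin.

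Identify $\mathbb R^2$ with $\mathbb C$, with inner product $\langle z,z'\rangle=\operatorname{Re}(\bar zz')$. Put $w=(3+i\sqrt3)/4$ and define

$$F(z)=\max\{\langle1,z\rangle-0.5,\ \langle w,z\rangle-0.3775\},\qquad a(s)=\arg\min_z\{sF(z)+\tfrac12|z-1|^2\}.$$

**Lemma 2.3.** *Let $\alpha=0.515$.*

(i) $\frac1{200}|z-1|^2\le\frac12|z|^2-F(z)\le\frac12|z-1|^2$ *for all $z$.*

(ii) $a(s)=1-s$ *for $s\le0.51$, and $a(s)=0.49-(s-0.51)w$ for $s\ge0.51$. Moreover, $|a(s)|\ge0.245$ for all $s$.*

(iii) $\int_0^\infty\log|a(s)|\,s^{-1-\alpha}ds>0$.

*Proof.* We have $|w|^2=\operatorname{Re}w=\frac34$ and $|1-w|=\frac12$. Thus

$$\tfrac12|z|^2-F(z)=\min\{\tfrac12|z-1|^2,\ \tfrac12|z-w|^2+0.0025\}.$$

Part (i) follows because $|z-1|^2\le2|z-w|^2+\frac12$.

The two pieces of $F$ agree on the line through $0.49$ with direction $w$. The formulas in (ii) are verified by checking that $(1-a(s))/s\in\partial F(a(s))$. For $s\ge0.51$ they give

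$$|a(s)|^2=\tfrac34(s-1)^2+\tfrac14(0.49)^2, \tag{2.1}$$

and the lower bound in (ii) follows.

For (iii) we start from the classical integral

$$\int_0^\infty\log|1-s|\,s^{-1-\alpha}ds=\frac\pi\alpha\cot(\pi\alpha)>-0.288.$$

By (2.1), for $s\ge0.51$,

$$\log|a(s)|-\log|1-s|=-\tfrac12\log\tfrac43+\tfrac12\log\Big(1+\frac{0.49^2}{3(s-1)^2}\Big).$$

The first term contributes $-\frac12\log\frac43\cdot0.51^{-\alpha}/\alpha>-0.396$. The second term is positive and even about $s=1$, and the weight $s^{-1-\alpha}$ is convex. It therefore contributes at least its unweighted integral over $|s-1|\le0.49$. That integral equals $0.49\big(\log\frac43+\frac{2\pi}{3\sqrt3}\big)>0.733$. The sum of the three contributions is positive. □

For $0<\varepsilon\le1/200$ define

$$\psi(s)=\begin{cases}-25s,&0<s<2\varepsilon,\\ \min\{\log|a(s)|,\ \log(1/\varepsilon)\}-\varepsilon,&s\ge2\varepsilon.\end{cases}$$

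By Lemma 2.3(iii) and dominated convergence, we may fix an absolute constant $\varepsilon$ such that

$$\int_0^\infty\psi(s)\,s^{-1-\alpha}ds>0. \tag{2.2}$$

By Lemma 2.3(ii), $\psi(s)\ge-25s$ for all $s$. Also, $\psi$ changes sign exactly once, from negative to positive.

## 3 Lower Bound for Arbitrary Step Sizes

In this section $N$ is larger than an absolute constant. This loses nothing, since a problem built for one value of $N$ also serves all smaller values after $c_0$ is reduced. We put

$$S=N^{2.01},\qquad T=N^{1.4},\qquad\omega=3\log N.$$

A step is *long* if $h_k>T$, and *short* otherwise. The *length* of a run of steps is the sum of their sizes. A sequence of $m\le N$ steps is *regular* if the following conditions hold.

- **(R1)** $t_m\le S$.
- **(R2)** $\sum_k\min\{h_k,B\}\le2B\log N+4N\sqrt B$ for all $B>0$.
- **(R3)** The run of short steps between any two successive long steps can be cut into two consecutive parts, each of length at least $\omega$.

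We first dispose of the sequences that are not regular. We then build blocks on which every long step of a regular sequence acts almost as multiplication by $a(s)$.

### 3.1 Irregular Sequences

**Lemma 3.1.** *There are two blocks of radius $1$, each with $O(N)$ variables and with $H$ diagonal and $\lambda_{\max}(H)\le1$, such that:*

(i) *a sequence that violates* (R1) *or* (R2) *leaves an error at least $N^{-1.99}$ in the first block, which has $\theta=0$ and no constraints;*

(ii) *a sequence that satisfies* (R1) *and violates* (R3) *leaves an error at least $N^{-1.99}$ in the second block.*

*Proof.* (i) Take $q(x)=\frac12\sum_{i=1}^N\mu_ix_i^2$ and $x^0_i=1/(2i)$. The final error is at least $\max_{i\ge1}P(\mu_i)^2/(8N^2)$. If it is below $N^{-1.99}$, then $M\le3N^{0.005}$. Lemma 2.2 then gives (R1) and (R2).

(ii) For each $d\in\frac T2\mathbb Z\cap[0,S]$ and each $\gamma\in\{1/(8\omega),1/(24\omega)\}$, consider the block

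$$\min\{\max\{\xi,-y\}+v+\tfrac\gamma2y^2\mid |y|\le v\},\qquad(\xi^0,y^0,v^0)=(d,0,2S).$$

The origin is a solution, with value $0$. The objective is at least $v-1/(2\gamma)$.

In a step of size $h$ there is a weight $\nu\in[0,1]$ such that $\xi^+=\xi-h(1-\nu)$, and $(y^+,v^+)$ is the projection of

$$(\tilde y,\tilde v)=\big((1-h\gamma)y+h\nu,\ v-h\big)$$

onto the cone $|y|\le v$. By induction and (R1),

$$v^+\ge\tilde v\ge S,\qquad v^+\ge|\tilde y|/2,\qquad|y^+|\ge\min\{|\tilde y|,S\}. \tag{3.1}$$

Suppose that (R3) fails between the long steps $i<j$. Then, apart from at most one exceptional step of size $h'$, the steps between them have total length below $2\omega$. Choose $\gamma$ with $h'\gamma\notin(\frac12,\frac32)$, and choose $d\in[t_i,t_i+T/2)$.

For $k\le i$ the iterate is $(d-t_k,0,2S-t_k)$. Step $i$ gives $y^{i+1}=-\xi^{i+1}=(t_{i+1}-d)/2\ge T/4$.

As long as $|y|\ge6/\gamma$, we have two estimates for the later steps.

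- A step with $h\gamma\le\frac12$ gives $|\tilde y|\ge(1-2h\gamma)|y|$. Over a total length below $2\omega$, these factors have product at least $\frac12$.
- Any step with $h\gamma\notin(\frac12,\frac32)$ has $h\le3|1-h\gamma|/\gamma$. Hence it gives $|\tilde y|\ge\frac12|1-h\gamma||y|\ge\frac14|y|$.

Since $T/32\ge6/\gamma$, these estimates and (3.1) yield $|y^j|\ge T/32$. The second estimate, applied to step $j$, gives $v^{j+1}\ge\gamma T^2/256$. Afterwards $v$ decreases by at most $S$. The final error is therefore at least $N^{2.7}$.

The direct sum of all these blocks has squared radius at most $30S^3/T=30N^{4.63}$. Rescaling it to radius $1$ proves (ii). □

### 3.2 A Block That Deflects Long Steps

We want a step from $z\in\mathbb C$ to behave like a proximal step on the copy of $F$ that touches $\frac12|\cdot|^2$ at $z$. The function $\theta$ has to contain such copies for all possible starting points. Auxiliary variables, governed by the quadratic term, will record the current position. During a long step they keep the distant copies almost inactive.

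Fix a small constant $\eta>0$, depending only on $\varepsilon$, such that $2\pi/\eta$ is an integer. On $\mathbb C\setminus\{0\}$ we use the metric $d(z,z')=|\log(z/z')|$, with the principal logarithm. If $d(z,z')\le1$, then $|z-z'|\le2d(z,z')|z|$. If $|z-z'|\le|z|/2$, then $d(z,z')\le2|z-z'|/|z|$. Let

$$\mathcal P=\{e^{\eta(l+il')}\mid l,l'\in\mathbb Z,\ \eta|l|\le N^2\}.$$

This set has $O(N^2)$ points. We say that $z$ is *in range* if $|\log|z||\le N^2/2$. Every such $z$ is within distance $\eta$ of $\mathcal P$.

For $p,j\in\mathcal P$ we write $j\sim p$, and call them *adjacent*, if $d(j,p)\le100\eta$. No point is adjacent to $0$. Put $F_p(z)=|p|^2F(z/p)$ for $p\in\mathcal P$, and $F_0=0$. Then $\partial F_p(z)=p\,\partial F(z/p)$ for $p\neq0$, and all subgradients of $F_p$ have modulus at most $|p|$. By Lemma 2.3(i),

$$\tfrac1{200}|z-p|^2\le\tfrac12|z|^2-F_p(z)\le\tfrac12|z-p|^2\qquad(p\in\mathcal P\cup\{0\}). \tag{3.2}$$

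Let $0<\lambda\le N^{-1.5}$. The block $\mathcal B_\lambda$ has the variables $z\in\mathbb C$ and $y_j\in\mathbb R$ for $j\in\mathcal P$. We write $y_j=\sigma_ju_j$, where $\sigma_j>0$ and $\sigma_j^2=\eta^3\lambda|j|^2/T$. The data are

$$q=\tfrac12\sum_jy_j^2,\qquad\Omega=\{u_j\le1\text{ for all }j\},$$

$$\theta=\max_{p\in\mathcal P\cup\{0\}}\Big[\lambda F_p(z)-\sum_{j\sim p}\sigma_j^2u_j+T\sum_{j\not\sim p}\sigma_j^2(u_j)_+\Big]. \tag{3.3}$$

The starting point has $z=1$, $u_1=1$, and all other $u_j=0$.

The function $\theta$ is convex and piecewise linear. It is nonnegative, because of the term $p=0$, and it vanishes at the origin. Thus $\phi^*=0$, and $\sqrt2$ is a radius.

**Lemma 3.2.** *For every regular sequence and every $\lambda'\in[\lambda,(1+\eta)\lambda]$, the final error of $\mathcal B_\lambda$ is at least*

$$\frac\lambda4\exp\Big(2\sum_k\psi(\lambda'h_k)\Big).$$

*Proof.* We proceed in six steps.

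**Step 1: active indices.** The bracket in (3.3) equals $\lambda F_p(z)+b_p$ plus the common term $T\sum_j\sigma_j^2(u_j)_+$, where

$$b_p=-\sum_{j\sim p}\sigma_j^2\big(u_j+T(u_j)_+\big).$$

We call $p$ *active* if it attains the maximum in (3.3). We call $j$ *stretched* if $u_j<-T$.

At most $201^2$ points are adjacent to $p$, and they have modulus at most $2|p|$. For small $\eta$ we therefore have $\sum_{j\sim p}\sigma_j^2\le\eta^2\lambda|p|^2/(2T)$. Consequently $b_p\ge-\eta^2\lambda|p|^2$ on $\Omega$. If no $j\sim p$ is stretched, then also $b_p\le\eta^2\lambda|p|^2$.

If $z$ is in range, choose $p'\in\mathcal P$ with $d(p',z)\le\eta$. By (3.2),

$$\theta\ge\lambda F_{p'}(z)+b_{p'}\ge\lambda(\tfrac12-4\eta^2)|z|^2\ge\tfrac\lambda4|z|^2. \tag{3.4}$$

Now let $p$ be active, with no stretched $j\sim p$. Comparing $p$ with the index $0$ gives $\frac1{200}|z-p|^2\le\frac12|z|^2+\eta^2|p|^2$. If $z$ is in range, comparing $p$ with $p'$ gives $\frac1{200}|z-p|^2\le4\eta^2|z|^2+\eta^2|p|^2$. For small $\eta$ we conclude that

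$$|p|\le12|z|,\qquad\text{and}\qquad d(p,z)\le80\eta\ \text{ if $z$ is in range}. \tag{3.5}$$

**Step 2: the update.** Consider a step of size $h$, and put $s=\lambda h$. The optimality conditions of (1.3) give weights $\pi_p\ge0$ with sum $1$, supported on the indices that are active at the *new* point. They also give vectors $g_p\in\partial F_p(z^+)$ such that

$$z^+=z-s\sum_p\pi_pg_p. \tag{3.6}$$

Put $W_j=\sum_{p\sim j}\pi_p$ and $\bar u_j=(1-h)u_j+hW_j$. The conditions for $y_j$ read

$$u_j^+=\begin{cases}\bar u_j,&\bar u_j\le0,\\ \min\{1,\ (\bar u_j-hT(1-W_j))_+\},&\bar u_j>0.\end{cases} \tag{3.7}$$

Together with $u_j\le1$, this gives three facts.

- **(U1)** If $h<1$, then $(u_j^+)_-\le e^{-h}(u_j)_-$. If $h\ge1$, then $(u_j^+)_-\le h$, and moreover $u_j^+\ge0$ whenever $u_j\le0$.
- **(U2)** If $W_j=1$, then $1-u_j^+\le e^{-h}(1-u_j)$.
- **(U3)** If $W_j=0$ and $j$ is not stretched, then $(u_j^+)_+\le((u_j)_+-hT)_+$.

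By (U1) and (R1), we always have $u_j\ge-S$. A short step never creates a stretched index. Since $Se^{-\omega}\le1$, no index is stretched after a run of short steps of length at least $\omega$.

Call a point *ready* if

$$u_j\ge1-\eta\ \text{ for some $j$ with }d(j,z)\le\eta,\qquad u_j\le0\ \text{ whenever }d(j,z)>200\eta. \tag{3.8}$$

Write $\zeta=z^+/z$. We prove by induction over the steps that every long step starts from a ready point, and that

$$|\zeta-1|\le20s\qquad\text{if }s\le1/100, \tag{3.9}$$

$$|\zeta|\ge\min\{1/\varepsilon,\ |a(s)|-\varepsilon/100\}\qquad\text{if }s\ge\varepsilon. \tag{3.10}$$

These bounds imply $|\zeta|\ge1/5$ for every step. In the other direction, the origin minimizes $\theta$ on $\Omega$, so $\|x^+\|\le(1+h)\|x\|$. Hence all points covered by the induction satisfy $5^{-N}\le|z|\le2(1+S)^N$, and they are in range.

By (3.6), inequality (3.9) holds whenever every active index satisfies

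$$|p|\le\max\{12|z^+|,\ 20|z|\}. \tag{3.11}$$

Indeed, (3.11) and $s\le1/100$ first give $|\zeta|\le1.4$, and then give (3.9).

**Step 3: short steps.** Here $s\le\lambda T\le N^{-0.1}<\varepsilon$, so it suffices to check (3.11). By (3.5), we need only consider an active $p$ that is adjacent to a stretched index $j$.

Such a $j$ was stretched by the last long step, say from $z'$ to $z''$. The short steps taken since then have total length below $\omega$. By (U1) we had $u_j>0$ before that long step. Hence (3.8) gives $d(p,z')\le300\eta$, and so $|p|\le2|z'|$. By the induction hypothesis, $|z'|\le5|z''|$ and $|z|\ge(1-20\lambda\omega)|z''|\ge|z''|/2$. Therefore $|p|\le20|z|$.

**Step 4: readiness.** Consider the run of short steps that precedes a long step, and let $z^\circ$ be the value of $z$ at its end.

Suppose first that the run has length at least $\omega$. Its *tail* is its shortest final segment of length at least $\omega$. No index is stretched during the tail. For the initial run this is clear, and for later runs it follows from (R3) and Step 2.

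The tail has length at most $\omega+T$. By (3.9), $z$ stays within distance $40\lambda(\omega+T)\le\eta$ of $z^\circ$ during the tail. By (3.5), all indices active during the tail lie within distance $81\eta$ of $z^\circ$. This has two consequences.

- Choose $j$ with $d(j,z^\circ)\le\eta$. Then $W_j=1$ throughout the tail. By (U2), at its end $1-u_j\le(1+T)e^{-\omega}\le\eta$.
- If $d(j,z^\circ)>200\eta$, then $W_j=0$ throughout the tail. By (U3), at its end $u_j\le0$.

Thus the final point is ready.

By (R3), only the initial run can have length below $\omega$. In that case apply the same argument to the whole run, with $j=1$. The starting values give $u_1=1$ throughout, and $u_j\le0$ for the distant indices.

**Step 5: long steps.** The step starts from a ready point. Call $p$ *near* if it is adjacent to some $j$ with $u_j>0$ before the step, and *far* otherwise.

By (3.8), a near index has $d(p,z)\le300\eta$. For a far index, (U1) gives $u_j^+\ge0$ for all $j\sim p$. Hence $b_p\le0$ at the new point, and by (3.5) an active far index has $|p|\le12|z^+|$. This proves (3.11), and hence (3.9).

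To prove (3.10), let $s\ge\varepsilon$. We may assume that $|\zeta|\le1/\varepsilon$. We claim that

$$\sum_{p\text{ far}}\pi_p\le2\eta. \tag{3.12}$$

Let $j$ be the index in the first half of (3.8). Every $p\sim j$ is near, so the sum in (3.12) is at most $1-W_j$. Suppose that the sum is positive, so that some far index $p$ is active. At the new point,

$$\lambda F_j(z^+)+b_j\le\lambda F_p(z^+)+b_p\le\tfrac\lambda2|z^+|^2.$$

By (3.2), $b_j\le\frac\lambda2|z^+-j|^2\le\frac92\lambda|j|^2\varepsilon^{-2}$. On the other hand, $b_j\ge\sigma_j^2(u_j^+)_--\eta^2\lambda|j|^2$. Therefore

$$(u_j^+)_-\le5T\eta^{-3}\varepsilon^{-2}.$$

By (3.7), $\bar u_j\ge-(u_j^+)_-$. Since $u_j\ge1-\eta$ and $h\ge\varepsilon/\lambda$, we obtain

$$1-W_j\le\eta+\frac{1+(u_j^+)_-}h\le\eta+6\lambda T\eta^{-3}\varepsilon^{-3}\le2\eta$$

for large $N$. This proves (3.12).

Now write $a=a(s)$, $g^*=(1-a)/s\in\partial F(a)$ and $X=|\zeta-a|$. By (3.6),

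$$X^2=-s\sum_p\pi_p\,\langle g_p/z-g^*,\ \zeta-a\rangle. \tag{3.13}$$

For a near index put $\rho=p/z$, so that $|\rho-1|\le600\eta$. Then $g_p/z=\rho g$ for some $g\in\partial F(\zeta/\rho)$. Monotonicity of $\partial F$ gives $\langle g-g^*,\zeta/\rho-a\rangle\ge0$. Since $|g|\le1$ and $|g^*|\le1$, the inner product in (3.13) is at least $-C\eta(X+|\zeta|)$.

For an active far index, the inner product is at least $-(12|\zeta|+1)X$. With (3.12), we get

$$X^2\le Cs\eta\varepsilon^{-1}(1+X).$$

Moreover, $\frac12(s-1)\le|a|\le1/\varepsilon+X$, so $s\le3(1+X)/\varepsilon$. It follows that $X/(1+X)\le C\sqrt\eta/\varepsilon$. For $\eta$ small enough this gives $X\le\varepsilon/100$. This proves (3.10) and completes the induction.

**Step 6: conclusion.** Let $s'=\lambda'h\in[s,(1+\eta)s]$. If $s'<2\varepsilon$, then (3.9) gives $\log|\zeta|\ge-25s\ge\psi(s')$.

If $s'\ge2\varepsilon$, then $s\ge\varepsilon$ and (3.10) applies. We have $|a(s)|-\varepsilon/100\ge e^{-\varepsilon/2}|a(s)|$. The path $a$ is $1$-Lipschitz and $|a(s)|\ge(1+s)/C$, so

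$$\big|\log|a(s')|-\log|a(s)|\big|\le C\eta\le\varepsilon/2.$$

Again $\log|\zeta|\ge\psi(s')$. Summing over the steps and using (3.4) proves the lemma. □

### 3.3 Proof of Theorem 1.1

Put $\lambda_0=N^{-1.986}$ and $\lambda_1=N^{-1.5}$.

**Lemma 3.3.** *For every regular sequence there is $\lambda'\in[\lambda_0,\lambda_1]$ with $\sum_k\psi(\lambda'h_k)\ge-C$.*

*Proof.* Let $I(v)=\int_0^v\psi(s)s^{-1-\alpha}ds$. This function first decreases and then increases, and by (2.2) its limit is positive. Hence there is an absolute constant $B_0$ such that $I(v)\ge I(v')$ whenever $v\ge B_0$ and $v\ge v'$.

Put $B=B_0/\lambda_1$. A step of size $h\ge B$ satisfies

$$\int_{\lambda_0}^{\lambda_1}\psi(\lambda h)\lambda^{-1-\alpha}d\lambda=h^\alpha\big(I(\lambda_1h)-I(\lambda_0h)\big)\ge0.$$

For $h<B$ the same integral is at least $-Ch\lambda_1^{1-\alpha}$, because $\psi(s)\ge-25s$. By (R2), the steps below $B$ have total length at most $CN\lambda_1^{-1/2}$. Therefore

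$$\int_{\lambda_0}^{\lambda_1}\sum_k\psi(\lambda h_k)\,\lambda^{-1-\alpha}d\lambda\ge-CN\lambda_1^{1/2-\alpha}.$$

The weight $\lambda^{-1-\alpha}$ has total mass at least $\lambda_0^{-\alpha}$ on this interval. The weighted mean of the sum is thus at least

$$-CN\lambda_1^{1/2-\alpha}\lambda_0^{\alpha}=-CN^{1+0.0225-1.02279}\ge-C.\qquad\square$$

*Proof of Theorem 1.1.* Form the direct sum of the blocks $\mathcal B_\lambda$ over all $\lambda=\lambda_0(1+\eta)^l\le\lambda_1$ with integer $l\ge0$. There are $O(\log N)$ of them. Rescale the sum to radius $1$. By Lemmas 3.2 and 3.3, every regular sequence leaves an error at least $\lambda_0/(C\log N)$ in it. For large $N$ this exceeds $N^{-1.99}$.

Now add the two blocks of Lemma 3.1. The resulting problem has $R^2\le3$, and every sequence of at most $N$ steps leaves an error at least $N^{-1.99}$. It has the stated structure and dimension, and $c=0$.

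It remains to remove $\theta$. Let $\Lambda$ be a Lipschitz constant of $\theta$. For large $\Gamma$, consider the convex quadratic program

$$\min\{q(x)+\Gamma\xi\mid x\in\Omega,\ \Gamma\xi\ge\theta(x)\},$$

started at $(x^0,\theta(x^0)/\Gamma)$. Its optimal value is $\phi^*$, and the error of a feasible point $(x,\xi)$ is at least $\phi(x)-\phi^*$. Its squared radius can be taken to be $4$ when $\Gamma$ is large.

The variables of the first block of Lemma 3.1 occur neither in $\theta$ nor in the constraints, so they evolve as before. This handles all sequences with $t_m>S$.

Let $t_m\le S$, and consider a projected gradient step from $(x,\theta(x)/\Gamma)$. There is a multiplier $\mu\ge0$ such that $x^+$ is given by (1.3) with $\theta$ replaced by $\mu\theta$, and $\xi^+=\xi-h\Gamma(1-\mu)$. In particular,

$$\|x^+-x\|\le h(\|Hx\|+\mu\Lambda).$$

Suppose that $\Gamma^2>\Lambda\|Hx\|$. Then $\mu=0$ would make the new point infeasible. So the epigraph constraint stays active, and

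$$\Gamma^2|1-\mu|\le\Lambda(\|Hx\|+\mu\Lambda).$$

Thus $\mu\to1$ as $\Gamma\to\infty$, uniformly for bounded $x$ and all $h>0$.

Replacing $\theta$ by $\mu\theta$ moves $x^+$ by at most $h\Lambda|1-\mu|$, and the map (1.3) is $(1+h)$-Lipschitz. By induction, the $x$-iterates converge to those of the original problem, uniformly over all sequences with $m\le N$ and $t_m\le S$. For large $\Gamma$, the error is therefore at least $\frac12N^{-1.99}$. □

## 4 Application in Compressive Sensing (CS) Problems

For the model (1.2), the step (1.3) is a gradient step followed by soft thresholding. To prove Theorem 1.2 we follow the pattern of [13], which combines a limit on the size of large steps with a limit on their number. There, following Kornowski and Shamir [9], the first limit comes from a Huber-type function placed to catch one known step. We place one obstacle at every integer time, so that a single problem catches every sequence.

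*Proof of Theorem 1.2.* Let $K\ge\max\{N,4\}$ be an integer, chosen below, and put $Z=3KN$. Take the direct sum of the blocks

$$|u|+|v|+\tfrac14(u-v-K)^2,\qquad(u^0,v^0)=(K+j,\ j),\qquad j=1,\dots,K, \tag{4.7}$$

$$|z|+\tfrac{\mu_i}2(z-Z-1/\mu_i)^2,\qquad z^0=Z+1,\qquad i=1,\dots,N. \tag{4.8}$$

This is a problem (1.2) with $\tau=\lambda_{\max}(A^TA)=1$.

The point $(K-2,0)$ solves (4.7), with value $K-1$, and the point $Z$ solves (4.8). The total initial error is at most $2K^2$, and $R^2\le5K^3$.

By [12, Theorem 3.2], a step that satisfies (1.4) decreases $\phi$ by at least $\delta r^k\|x^k-x^{k+1}\|^2$. Using (1.4) once more, we get

$$\phi(x^k)-\phi(x^{k+1})\ge\tfrac\delta2\|x^k-x^{k+1}\|_H^2. \tag{4.9}$$

So in both cases (a) and (b), the error never exceeds $2K^2$.

The error of (4.8) is at least $\frac{\mu_i}2(z-Z)^2$. Hence $|z^k-Z|\le2KN$, and $z^k$ stays positive. Thresholding therefore acts by subtracting $h_k$, which gives $z^m-Z=P(\mu_i)$. Lemma 2.2 now yields

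$$\sum_k\min\{h_k,B\}\le2B\log(2K^2)+4N\sqrt B\qquad\text{for all }B>0. \tag{4.10}$$

Block $j$ of (4.7) is at $(K+j-t_k,\ j-t_k)$ as long as $t_k\le j$, and its error is then $2(j-t_k)+1$. If $t_k\le j<t_{k+1}$, step $k$ takes it to $(K-o_j,0)$, where $o_j=\min\{t_{k+1}-j,\ K\}$. In that step the block contributes $o_j^2/2$ to $\|x^k-x^{k+1}\|_H^2$, and its new error is $(o_j-2)^2/4$.

Suppose that $t_m\ge K/2$. Let $\ell_k$ be the length of $[t_k,t_{k+1}]\cap[0,K/2]$, so that $\sum_k\ell_k=K/2$. If $\ell_k\ge8$, then at least $\ell_k/4$ integers $j$ lie in $(t_k,\ t_k+\ell_k/2]$, and each of them has $o_j\ge\ell_k/2$. Hence

$$\|x^k-x^{k+1}\|_H^2\ge\ell_k^3/32,\qquad\phi(x^{k+1})-\phi^*\ge\ell_k^3/256. \tag{4.11}$$

In case (a), summing (4.9) and using (4.11) gives $\sum_{\ell_k\ge8}\ell_k^3\le128K^2/\delta$. Put $B=\sqrt{512K/\delta}$. The terms with $\ell_k>B$ then have sum at most $K/4$. By (4.10),

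$$K/4\le2B\log(2K^2)+4N\sqrt B.$$

This is false for $K=\lceil C_\delta N^{4/3}\rceil$ with $C_\delta$ large.

In case (b), (4.11) gives $\ell_k\le8K^{2/3}$ for all $k$. By (4.10),

$$K/2\le16K^{2/3}\log(2K^2)+12NK^{1/3}.$$

This is false for $K=\lceil CN^{3/2}\rceil$ with $C$ large.

With these choices of $K$ we therefore have $t_m<K/2$. At least $K/4$ blocks have $j\ge3K/4$, and each of them still has error at least $K/2$. Thus

$$\phi(x^m)-\phi^*\ge K^2/8\ge R^2/(40K),$$

which proves both parts. □

## 5 Concluding Remarks

For a convex quadratic alone, step sizes can take the place of momentum. Theorem 1.1 shows that this fails by a polynomial factor once a convex term or a set of linear inequalities is added, even for a rule that knows the whole problem. For the model (1.2), Theorem 1.2 shows that no improvement of the trial values in the SA-PC method can give a worst-case rate better than $N^{-4/3}$.

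Three questions remain open here.

- We have not optimized the exponent $1.99$, and the constant $c_0$ is very small. The best exponent for (1.3) lies between the silver exponent [5] and $1.99$.
- We do not know whether Theorem 1.1 holds with $\theta=\|\cdot\|_1$ when the steps have no safeguard.
- Our results concern the iteration (1.3) with positive steps. They do not cover methods that add a correction to it, such as PC Methods I and II in [12].
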